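# On the Generalization Cost of Momentum in Smooth Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum shortens training, but it has been unclear how much of the gain carries over to unseen data when the training set is reused. We settle this question for smooth convex losses, up to logarithmic factors. We first consider any full-batch momentum method with predetermined coefficients. If its optimization error $\epsilon_{\rm opt}$ after $T$ epochs beats that of gradient descent by more than a polylogarithmic factor, then its worst-case generalization error is $\tilde\Omega(T^{-4}\epsilon_{\rm opt}^{-2})$. We then prove that the exponential instability of Nesterov momentum saturates, and that a simple schedule, SGD with late momentum (SGDLM), attains this trade-off. Consequently, the best excess true risk achievable by momentum is $\tilde\Theta(T^{-4/3})$. With $n$ samples, $\tilde\Theta(n^{3/8})$ epochs are necessary and sufficient to reach the statistical rate $n^{-1/2}$, whereas gradient descent needs $n^{1/2}$. The upper bounds are dimension-free.

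**Keywords:** Uniform stability, generalization error, momentum, acceleration, lower bounds

## 1. Introduction

Most gradient methods used in machine learning add part of the previous update to the current one. The idea goes back to the heavy-ball method of Polyak (1964). Nesterov (1983) showed that a variant reduces the optimization error on smooth convex functions from $O(1/T)$ to $O(1/T^2)$ after $T$ steps.

A learner, however, is judged by its true risk. When samples are reused, the main tool for dimension-free guarantees is uniform stability (Bousquet and Elisseeff, 2002). Hardt et al. (2016) proved that SGD is stable, and conjectured that momentum buys speed at the expense of generalization. Ramezani-Kebrya et al. (2024) studied this conjecture and proposed to limit the cost by scheduling the momentum. Their method, SGD with early momentum (SGDEM), switches momentum off after an initial phase. Attia and Koren (2021) showed that the stability of Nesterov's method can deteriorate exponentially in $T$, even for convex losses.

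Two questions remain. Can any momentum schedule reduce the true risk polynomially faster than gradient descent? If so, what is the best possible rate?

We answer both. Momentum does accelerate learning, but only to the exponent $4/3$. This exponent is attained by starting without momentum and raising it slowly.

| Full-batch method | Excess true risk, until it reaches $n^{-1/2}$ | Epochs to reach $n^{-1/2}$ |
|---|---|---|
| Gradient descent with the standard step-size | $T^{-1}$ | $n^{1/2}$ |
| **Best momentum method (this paper)** | $T^{-4/3}$ | $n^{3/8}$ |
| Acceleration with explicit regularization (Attia and Koren, 2022) | $T^{-2}$ | $n^{1/4}$ |

*Table 1: Worst-case rates for smooth convex losses, without logarithmic factors.*

### 1.1 Main Contributions

In Section 3.1, we prove a lower bound for all methods whose updates are predetermined nonnegative combinations of past empirical gradients. This covers arbitrary step-size and momentum schedules. The bound applies to the generalization error and the true risk themselves, and it gives a quantitative form of the conjecture of Hardt et al.

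In Section 3.2, we show that SGD with Nesterov momentum stays close to a stable proximal path, with no exponential factor in the distance. This gives a stability bound for every momentum $\mu<1$ and every batch size.

In Section 3.3, we analyze SGDLM. One parameter $r$ gives optimization error $O(r/T^2)$ and, for large $n$, generalization error $O(1/r^2)$. These match the lower bound along the trade-off curve, and $r\approx T^{2/3}$ gives the optimal true risk.

### 1.2 Related Work

Chen et al. (2018) bounded the stability of the heavy-ball and Nesterov methods for quadratic losses. Attia and Koren (2021) disproved their conjecture that the bound for Nesterov's method extends to all smooth convex losses. Ramezani-Kebrya et al. (2024) bounded the stability of SGDEM for smooth Lipschitz losses with decaying step-sizes, and of heavy-ball SGD for strongly convex losses with small momentum. Lei et al. (2026) established on-average stability bounds for both kinds of momentum on smooth convex losses. To our knowledge, no earlier result gives an accelerated, dimension-free bound on the true risk of unregularized momentum with data reuse for general smooth convex losses. Such bounds are available with explicit regularization (Attia and Koren, 2022) or fresh samples (Lan, 2012).

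Overfitting of gradient methods is known for nonsmooth convex losses (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025). From this line of work we borrow the idea of recording the dataset in the iterate. Penalizing coordinates that no training example sees goes back to Shalev-Shwartz et al. (2010) and Feldman (2016). Amplifying a perturbation by short, separated kicks is the mechanism of Attia and Koren (2021).

After its first phase, SGDLM uses the high-friction schedule of Su et al. (2016). Our comparison with a proximal path draws on error estimates for gradient flows (Rulla, 1996; Nochetto et al., 2000) and on the aggregate linearization error of bundle methods (Kiwiel, 1983).

**Notation:** Norms are Euclidean. The notations $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(nT)$. For integers, $[a,b)=\{a,\dots,b-1\}$.

## 2. Problem and Assumptions

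Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from an unknown distribution, and let $\ell(w;z)$ be the loss of $w\in\mathbb R^d$ on $z$. The true and empirical risks are
$$R(w)=\mathbb E_z[\ell(w;z)],\qquad R_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$

### 2.1 Generalization Error and Stability

The generalization error and the excess true risk of an algorithm $A$ are
$$\epsilon_g=\mathbb E[R(A(S))-R_S(A(S))],\qquad \epsilon_{\rm ex}=\mathbb E[R(A(S))]-\min R .$$
The algorithm is $\epsilon_s$-uniformly stable if $\mathbb E_A[\ell(A(S);z)-\ell(A(S');z)]\le\epsilon_s$ for all $z$ and all $S,S'$ that differ in one example. In that case $|\epsilon_g|\le\epsilon_s$ (Hardt et al., 2016).

### 2.2 Momentum Methods

A *momentum method* starts at $w_0=0$, iterates
$$w_{t+1}=w_t-\sum_{s=0}^t k_{t,s}\nabla R_S(w_s),\qquad k_{t,s}\ge0,\tag{MM}$$
and outputs $w_T$. The coefficients are fixed in advance and may depend on $n$, $T$ and the constants of the problem class. Examples are the full-batch heavy-ball and Nesterov methods with any nonnegative schedules, including early momentum, scheduled restarts and long steps.

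Our upper bounds concern SGD with Nesterov momentum:
$$w_t=x_t+\mu_t(x_t-x_{t-1}),\qquad x_{t+1}=w_t-\alpha g_t.\tag{SGDN}$$
Here $x_0=x_{-1}=0$, $\mu_t\in[0,1)$, and the output is $x_T$. The vector $g_t$ is the average gradient at $w_t$ of $b$ examples drawn from $S$ with replacement. We write $b=\infty$ for $g_t=\nabla R_S(w_t)$. In this case SGDN is an instance of MM whose last step omits the extrapolation.

### 2.3 Assumptions on Loss Function

**Assumption 1.** Every $\ell(\cdot;z)$ is convex and $\beta$-smooth.

**Assumption 2.** $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le\sigma$ for all $w,z,z'$.

**Assumption 3.** $R$ has a minimizer $w^*$ with $\|w^*\|\le B$.

For $L$-Lipschitz losses, Assumption 2 holds with $\sigma=2L$. The assumptions also allow the noiseless scalar losses $F_\lambda(w)=\frac\lambda2(w-B)^2$ with $0<\lambda\le\beta$. For a momentum method, we set
$$\epsilon_{\rm opt}=\sup_{0<\lambda\le\beta}F_\lambda(w_T),$$
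where the method is run on $F_\lambda$. Any convergence guarantee for smooth convex functions is an upper bound on $\epsilon_{\rm opt}$.

## 3. Smooth Convex Loss

We first show that acceleration by momentum has a price in generalization. We then show that a suitable schedule pays no more than this price.

### 3.1 Lower Bound for All Momentum Methods

**Theorem 1.** *There is a universal constant $c\in(0,1]$ with the following property. Let $T\ge2$ and $\Lambda=\log(nT)\log T$. Suppose that a momentum method has $\epsilon_{\rm opt}\le c\beta B^2/(\Lambda^2T)$. Then there is a problem with $(\beta B/2)$-Lipschitz losses, satisfying Assumptions 1 and 3, on which*
$$\min\{\epsilon_g,\epsilon_{\rm ex}\}\ \ge\ \frac{c\,(\beta B^2)^3}{\Lambda^8\,T^4\,\epsilon_{\rm opt}^2}.$$

The idea is as follows. Fast convergence on quadratics forces the existence of many time windows whose gradients take effect mostly after the window has closed. In each such window, a convex loss can double a displacement and pass it to a new coordinate. We begin with a tiny displacement that identifies $S$, amplify it, and charge for the result only on examples outside $S$. The complete proof is in Appendices A and B.

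**Remark.** The bound decays only polylogarithmically in $n$. Hence these methods admit no stability bound of the form $\mathrm{poly}(T)/n$, and a positive result requires a different kind of estimate.

### 3.2 Uniform Stability Bounds for SGDN

Let $F$ be convex and $\beta$-smooth, and let $0<\alpha\le1/\beta$. It is classical that a gradient step on $F$ is a proximal step on another convex function. Explicitly, let
$$G(x)=\sup_w\Big\{F(w)+\langle\nabla F(w),x-w\rangle+\frac\alpha2\|\nabla F(w)\|^2\Big\}.$$
Then $G$ is closed and convex, and $G\ge F$. The standard inequality
$$F(w')\ge F(w)+\langle\nabla F(w),w'-w\rangle+\frac\alpha2\|\nabla F(w')-\nabla F(w)\|^2$$
shows that for $x=w'-\alpha\nabla F(w')$ the supremum is attained at $w'$. Thus, for every $w$,
$$G(w-\alpha\nabla F(w))=F(w)-\frac\alpha2\|\nabla F(w)\|^2,\qquad \nabla F(w)\in\partial G(w-\alpha\nabla F(w)).\tag{3.1}$$

Define effective step-sizes by $\eta_{-1}=0$ and $\eta_t=\alpha+\mu_t\eta_{t-1}$, and let $\tau=\sum_{t<T}\eta_t$. The *proximal path* of $F$ is
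$$u_0=0,\qquad u_{t+1}=\arg\min_u\Big\{G(u)+\frac{\|u-u_t\|^2}{2\eta_t}\Big\}.$$
From now on $F=R_S$. The following properties are proved by standard arguments in Appendix C.

**Lemma 2.** *Under Assumptions 1 and 2, replacing one example moves $u_T$ by at most $\sigma\tau/n$. If also Assumption 3 holds and $\alpha=1/\beta$, then:*

(a) $\mathbb E\max_{t\le T}\|u_t\|^2\le8B^2+\sigma^2\tau^2/n$;

(b) $|\mathbb E(R-R_S)(u_T)|\le\sigma^2\tau/n$ *and* $\mathbb E\|\nabla(R-R_S)(u_T)\|^2\le5\beta\sigma^2\tau/n$;

(c) $\mathbb E R_S(u_T)-R(w^*)\le B^2/(2\tau)$.

The next lemma is the main step. In it, $S$ is fixed and expectations are over the mini-batches. Write $g_t=\nabla F(w_t)+\xi_t$, and let $\varsigma^2$ bound the conditional expectation of $\|\xi_t\|^2$. Put
$$d_t=x_t-x_{t+1}=\mu_td_{t-1}+\alpha g_t,\qquad \bar g_t=d_t/\eta_t .$$
The vector $\bar g_t$ is a convex combination of $g_0,\dots,g_t$.

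**Lemma 3.** *Suppose that Assumption 1 holds and $\alpha\le1/\beta$. Let $\omega_t\ge1$ satisfy $\omega_t=1+\mu_{t+1}\omega_{t+1}$, and suppose that $W_t=\omega_t(\eta_t-\alpha)\eta_t^2/(2\alpha)$ is nondecreasing. Then $\mathbb E\|x_k-u_k\|^2\le2\Gamma$ for all $k\le T$, where*
$$\Gamma=\sum_{t=0}^{T-2}(W_{t+1}-W_t)\,\mathbb E\|\bar g_t\|^2+3\alpha\varsigma^2\sum_{t=0}^{T-1}\omega_t\eta_t .$$

**Proof.** Let $\hat x_{t+1}=w_t-\alpha\nabla F(w_t)=x_{t+1}+\alpha\xi_t$ and $G_{t+1}=\mathbb E\,G(\hat x_{t+1})$. By (3.1), for $t\ge1$,
$$G_{t+1}-G_t\le\mathbb E\langle\nabla F(w_t),\,-d_t+\alpha\xi_t-\alpha\xi_{t-1}\rangle .$$
We have $\mathbb E\langle\nabla F(w_t),\xi_t\rangle=0$ and $\mathbb E\langle\xi_t,d_t\rangle\le\alpha\varsigma^2$. The point $w_t+(1+\mu_t)\alpha\xi_{t-1}$ is determined before $\xi_{t-1}$ is drawn, so smoothness gives $|\mathbb E\langle\nabla F(w_t),\xi_{t-1}\rangle|\le2\varsigma^2$. Hence
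$$G_{t+1}-G_t\le-\mathbb E\langle g_t,d_t\rangle+3\alpha\varsigma^2.\tag{3.2}$$

Define affine functions by $\Phi_{-1}=0$ and
$$\Phi_t(v)=\mu_t\Phi_{t-1}(v)+\alpha\big[G(\hat x_{t+1})+\langle g_t,v-\hat x_{t+1}\rangle\big].$$
The slope of $\Phi_t$ is $d_t$. By (3.1), $\mathbb E\Phi_t(v)\le\eta_tG(v)$ for every deterministic $v$. With $D_t=\eta_tG_{t+1}-\mathbb E\Phi_t(x_{t+1})$, this reads
$$\eta_t\big(G_{t+1}-G(v)\big)\le D_t+\mathbb E\langle d_t,x_{t+1}-v\rangle.\tag{3.3}$$

Let $p_t=(u_t-u_{t+1})/\eta_t\in\partial G(u_{t+1})$. Since $\mathbb E\hat x_{t+1}=\mathbb Ex_{t+1}$, we have
$$G_{t+1}-G(u_{t+1})\ge\mathbb E\langle p_t,x_{t+1}-u_{t+1}\rangle.$$
Together with (3.3), this gives $\mathbb E\langle d_t-\eta_tp_t,x_{t+1}-u_{t+1}\rangle\ge-D_t$. Expanding the square of $x_t-u_t=(x_{t+1}-u_{t+1})+(d_t-\eta_tp_t)$ and summing, we obtain
$$\mathbb E\|x_k-u_k\|^2\le2\Sigma_k,\qquad\Sigma_k:=\sum_{t<k}D_t .$$

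It remains to show that $\Sigma_k\le\Gamma$. By definition, $D_0\le\alpha^2\varsigma^2$, and for $t\ge1$,
$$D_t=\mu_t\big[D_{t-1}+\eta_{t-1}(G_{t+1}-G_t)+\mathbb E\langle d_{t-1},d_t\rangle\big]+\alpha^2\mathbb E\|\xi_t\|^2 .$$
The identity $\alpha(g_t-\bar g_{t-1})=\eta_t(\bar g_t-\bar g_{t-1})$ yields
$$\langle d_{t-1}-\eta_{t-1}g_t,\,d_t\rangle=\frac{\eta_{t-1}\eta_t^2}{\alpha}\langle\bar g_{t-1}-\bar g_t,\bar g_t\rangle\le\frac{\eta_{t-1}\eta_t^2}{2\alpha}\big(\|\bar g_{t-1}\|^2-\|\bar g_t\|^2\big).$$
Using (3.2) and $\mu_t\eta_{t-1}=\eta_t-\alpha$, we get
$$\omega_t(D_t-\mu_tD_{t-1})\le W_t\,\mathbb E\big[\|\bar g_{t-1}\|^2-\|\bar g_t\|^2\big]+3\alpha\varsigma^2\omega_t\eta_t .$$
This also holds for $t=0$, with $D_{-1}=W_0=0$. Summing by parts over $t<k$ gives
$$\Sigma_{k-1}+\omega_{k-1}(\Sigma_k-\Sigma_{k-1})\le\Gamma .$$
Since $\omega_{k-1}\ge1$ and $\Sigma_0=0$, induction gives $\Sigma_k\le\Gamma$. ∎

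**Theorem 4.** *Suppose that the losses are $L$-Lipschitz and satisfy Assumption 1. For any $\alpha\le1/\beta$ and any constant momentum $\mu<1$, SGDN is $\epsilon_s$-uniformly stable with*
$$\epsilon_s\le\frac{2\alpha L^2}{1-\mu}\left(\frac Tn+\frac{\sqrt\mu}{1-\mu}+\sqrt{\frac{6T}{b}}\right).$$

**Proof.** Take $\omega_t=1/(1-\mu)$ and $\varsigma^2=L^2/b$. The sequence $\eta_t$ increases to $\alpha/(1-\mu)$, and $\|\bar g_t\|\le L$. Therefore
$$2\Gamma\le\frac{\mu\alpha^2L^2}{(1-\mu)^4}+\frac{6\alpha^2L^2T}{(1-\mu)^2b}.$$
Lemmas 2 and 3 give $\epsilon_s\le L\big(2L\tau/n+2\sqrt{2\Gamma}\big)$, and the claim follows. ∎

With full batches, the instability caused by constant momentum therefore contributes only an additive term that does not grow with $T$.

### 3.3 Generalization Analysis of SGDLM

Lemma 3 charges for each increase of $W_t$ in proportion to the squared gradient at that time. This suggests raising the momentum only as the gradients become small. For an integer $r\ge10$, SGDLM is SGDN with
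$$\alpha=\frac1\beta,\qquad \mu_t=\begin{cases}0,&t\le r,\\[2pt] \dfrac{t-r}{t-1},&t>r.\end{cases}\tag{SGDLM}$$

**Theorem 5.** *Suppose that Assumptions 1–3 hold, $10\le r\le T$, and $b\ge\sigma^2T^3/(\beta B)^2$, where $b=\infty$ is allowed. For every $S$ and every minimizer $w_S^*$ of $R_S$, SGDLM satisfies*
$$\mathbb E_A R_S(x_T)-R_S(w_S^*)\le\frac{\beta r}{T^2}\Big(\frac32\|w_S^*\|^2+B^2\Big).\tag{3.4}$$
*If $\sigma T^2/r\le\beta B\sqrt n$, then, whether or not $R_S$ has a minimizer,*
$$|\epsilon_g|\le\frac{4\sigma^2T^2}{\beta rn}+\frac{900\,\beta B^2}{r^2},\qquad \epsilon_{\rm ex}\le\beta B^2\Big(\frac{9r}{T^2}+\frac{900}{r^2}\Big).\tag{3.5}$$

**Proof.** Fix $S$ and use the notation of Lemma 3 and its proof. Let $\varsigma^2=\sigma^2/b$ and $Q=\alpha^2\varsigma^2T^3\le B^2$.

*Step 1: the weights.* We have $\eta_t=\alpha\max\{1,t/r\}$. Take $\omega_t=1$ for $t<r$ and $\omega_t=(t-1)/(r-2)$ for $t\ge r$. Then $W_t=0$ for $t\le r$, and for $t\ge r$,
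$$W_t=\frac{\alpha^2(t-r)(t-1)t^2}{2r^3(r-2)},\qquad 0\le W_{t+1}-W_t\le\frac{2\alpha^2t^3}{r^3(r-2)}.$$
Also $\alpha\omega_t\le\frac54\eta_t$, and $\eta_t\le\alpha T/r$ for $t\le T$. Hence
$$\Gamma\le\Gamma_1+\frac{4Q}{r^2},\qquad\Gamma_1:=\frac{2}{r(r-2)}\sum_{t=r}^{T-2}t\,\mathbb E\|d_t\|^2.\tag{3.6}$$

*Step 2: an energy estimate.* Let $v$ be deterministic with $a_t:=G_t-G(v)\ge0$ for $1\le t\le T$. Sum (3.3), using $2\langle d_t,x_{t+1}-v\rangle\le\|x_t-v\|^2-\|x_{t+1}-v\|^2$ and $\Sigma_T\le\Gamma$. This gives
$$\sum_{t<T}\eta_ta_{t+1}\le\frac12\|v\|^2+\Gamma.\tag{3.7}$$
By (3.2) and $\alpha g_t=d_t-\mu_td_{t-1}$,
$$a_{t+1}-a_t\le\frac1{2\alpha}\mathbb E\big[\mu_t^2\|d_{t-1}\|^2-\|d_t\|^2\big]+3\alpha\varsigma^2 .$$
Multiply by $\pi_t=t\eta_t$ and sum over $1\le t<T$. We have $0\le\pi_{t+1}-\pi_t\le3\eta_t$. The coefficient $\pi_t-\pi_{t+1}\mu_{t+1}^2$ is nonnegative for $t<r$. For $t\ge r$ it is at least
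$$\frac\alpha r\big[t^2-(t+2-r)^2\big]\ge\frac{\alpha(r-2)t}{r}.$$
Summation by parts and (3.7) now give
$$\pi_Ta_T+\frac{(r-2)^2}{4}\Gamma_1\le\frac32\|v\|^2+3\Gamma+\frac{3Q}{r}.$$
By (3.6) and $r\ge10$, it follows that
$$\pi_Ta_T+\frac{r^2}{8}\Gamma_1\le\frac32\|v\|^2+\frac Q2,\qquad \Gamma\le\frac{12\|v\|^2+8Q}{r^2}.\tag{3.8}$$
Take $v=w_S^*$, which minimizes $G$ and has $G(v)=R_S(v)$. Since $\pi_T=\alpha T^2/r$ and $\mathbb E R_S(x_T)\le G_T+\alpha\varsigma^2/2$, we obtain (3.4).

*Step 3: distance to the proximal path.* Now take $v=\mathbb E\hat x_k=\mathbb Ex_k$, where $k\in\{1,\dots,T\}$ minimizes $G_k$. Jensen's inequality gives $a_t\ge0$. With $U=\max_{t\le T}\|u_t\|$, Lemma 3 gives $\|v\|^2\le2U^2+4\Gamma$. Substituting into (3.8) and using $48/r^2\le1/2$, we find
$$2\Gamma\le\frac{96U^2+32Q}{r^2}.$$
Since $\pi_T/3\le\tau\le\pi_T$, the hypothesis of (3.5) gives $\sigma\tau\le B\sqrt n$. By Lemma 2(a), $\mathbb E_SU^2\le9B^2$. Averaging also over $S$,
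$$\mathbb E\|x_T-u_T\|^2\le900B^2/r^2.\tag{3.9}$$

*Step 4: the risks.* For each $f\in\{R,\ R-R_S,\ R_S-R\}$, convexity and smoothness of $R$ and $R_S$ give
$$f(x)\le f(u)+\langle\nabla f(u),x-u\rangle+\frac\beta2\|x-u\|^2\le f(u)+\frac{\|\nabla f(u)\|^2}{2\beta}+\beta\|x-u\|^2 .$$
For $f=\pm(R-R_S)$, Lemma 2(b) and (3.9) give the bound on $|\epsilon_g|$. For $f=R$, use $\|\nabla R(u)\|^2\le2\beta(R(u)-R(w^*))$ and Lemma 2(b,c):
$$\epsilon_{\rm ex}\le\frac{B^2}{\tau}+\frac{2\sigma^2\tau}{n}+\frac{900\beta B^2}{r^2}\le\frac{3B^2}{\tau}+\frac{900\beta B^2}{r^2}.$$
Finally, $\tau\ge T^2/(3\beta r)$. ∎

**Corollary 6 (Optimal rate of momentum).** *Let $\sigma=\beta B$ and $30\le T\le n^{3/8}$. Then*
$$\frac{c}{\Lambda^{8/3}}\cdot\frac{\beta B^2}{T^{4/3}}\ \le\ \inf_{\rm MM}\ \sup\ \epsilon_{\rm ex}\ \le\ 918\,\frac{\beta B^2}{T^{4/3}},$$
*where the supremum is over all problems satisfying Assumptions 1–3.*

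**Proof.** For the upper bound, apply Theorem 5 with $b=\infty$ and $r=\lceil T^{2/3}\rceil$. For the lower bound, suppose first that $\epsilon_{\rm opt}$ is at least the left-hand side. Then the losses $F_\lambda$ prove the claim. Otherwise Theorem 1 applies and gives $\epsilon_{\rm ex}\ge c^{-1}\Lambda^{-8/3}\beta B^2T^{-4/3}$. ∎

**Remark (Tightness of the trade-off).** Let $\sigma=\beta B$, and let $n\ge T^4$ be polynomial in $T$. By Theorem 5, full-batch SGDLM has $\epsilon_{\rm opt}=O(\beta B^2r/T^2)$ and $|\epsilon_g|=O(\beta B^2/r^2)$ for every $10\le r\le T$. Hence
$$|\epsilon_g|\,\epsilon_{\rm opt}^2=O\big((\beta B^2)^3/T^4\big).$$
Theorem 1 is therefore sharp up to logarithmic factors throughout the range between Nesterov's rate and that of gradient descent.

## 4. Conclusions and Future Work

For smooth convex losses, the generalization cost of momentum is described by $\epsilon_g\epsilon_{\rm opt}^2=\tilde\Theta(T^{-4})$. The best point on this curve has excess true risk $\tilde\Theta(T^{-4/3})$, and late momentum attains it.

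Our lower bound concerns the last iterate of full-batch methods with predetermined coefficients, and its dimension is exponential in $n$. In Corollary 6, slowly converging methods are ruled out by quadratics, which satisfy Assumption 2 but are not globally Lipschitz. Small batches, adaptive restarts, polynomial dimension and the exact logarithmic factor remain open.

## Appendix

**Content of the appendix.** Appendix A extracts suitable time windows from any fast momentum method. Appendix B builds the hard problem and proves Theorem 1. Appendix C proves Lemma 2.

Notation introduced in Appendices A and B is local to them. There we take $\beta=B=1$. The general case follows by replacing $\ell(w;z)$ with $\beta B^2\ell(w/B;z)$ and $k_{t,s}$ with $k_{t,s}/\beta$.

### A. Windows of a fast momentum method

For a momentum method, define
$$\nu_t=\sum_{s\le t}k_{t,s},\qquad M(a,b)=\sum_{a\le s\le t<b}k_{t,s},\qquad\tau=M(0,T).$$
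Call $a\in\{0,\dots,T\}$ a *cut* if $a=0$ or $\nu_{a-1}\ge1$. A *window* is an interval $I=[a,b)$ whose endpoints $a<b$ are cuts. The total weight of its gradients in $w_t$ is
$$H_I(t)=\sum_{s\in I}\ \sum_{s\le t'<t}k_{t',s},$$
which is nondecreasing in $t$. Set $E=2\epsilon_{\rm opt}$ and
$$J=\lceil3\log_2(45nT^3)\rceil,\qquad K=\lceil(J+2)\log_2(61T^6)\rceil,\qquad N=2K+1,$$
$$m=\frac1{10N^2}\max\Big\{\frac1E,\Big(\frac{\tau^2}{E}\Big)^{1/3}\Big\},\qquad\kappa=\Big(\frac{m}{352T}\Big)^2 .$$
Note that $N=O(\Lambda)$. The *cost* of a window $I=[a,b)$ is $\chi(I)=\kappa+M(a,b-1)$.

**Lemma 7.** *Suppose that $E\le1/(3520N^2T)$. Then $\kappa\ge1$ and $2^J\ge(10n\tau)^3$. Moreover, there are windows $I_j=[a_j,b_j)$ with*
$$1\le a_1<b_1\le a_2<\dots<b_J\le a_{J+1}:=T$$
*such that $H_{I_j}(a_{j+1})\ge8\chi(I_j)$ for $1\le j\le J$.*

**Proof.** The hypothesis gives $m\ge352T$, so $\kappa\ge1$.

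We use two classical inequalities (see Rivlin, 1990). Let $P$ be a real polynomial of degree at most $D$ with $|P|\le1$ on $[-1,1]$.

- (V. Markov) The coefficient of $s^j$ in $P(s)$ has absolute value at most $D^j/j!$.
- (Bernstein) For $y\ge0$, $|P(\mathrm iy)|\le(y+\sqrt{1+y^2})^D\le e^{Dy}$.

On $F_\lambda$, we have $1-w_t=p_t(\lambda)$, where $p_0=1$ and $p_{t+1}=p_t-\lambda\sum_sk_{t,s}p_s$. Thus $p_T(\lambda)=1-\tau\lambda+\cdots$ has degree at most $T$, and $|s\,p_T(s^2)|\le\sqrt E$ on $[-1,1]$. Markov's inequality gives
$$1\le3T\sqrt E,\qquad\tau\le4.5\,T^3\sqrt E.\tag{A.1}$$
It follows that $2^J\ge(10n\tau)^3$, $m\le T^2/N^2$ and $\sqrt\kappa\le T/N^2$.

For $\rho\ge0$, let $q_t=p_t(-\rho)$. This is a polynomial in $\rho$ with nonnegative coefficients, and it is nondecreasing in $t$. The recursion gives $q_{t+1}\le(1+\rho\tau)q_t$ and, for $a\le b$,
$$(1+\rho M(a,b))\,q_a\ \le\ q_b\ \le\ (1+\rho\tau)\,q_a+\rho M(a,b)\,q_b.\tag{A.2}$$

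*Step 1: there are $J+1$ intervals of large weight.* Let $e_0=0$, and let $e_{j+1}$ be the least $b\le T$ with $M(e_j,b)\ge m$. Suppose that $e_{J+1}$ does not exist. Then $[0,T)$ splits into at most $J+1$ intervals $[a,b)$ with $M(a,b-1)<m$.

For $\rho=1/(2m)$, each such interval has $q_b\le2(1+\tau)^2q_a\le61T^6q_a$. Writing $p_T(\lambda)=\sum_ic_i\lambda^i$, we get
$$\sum_i|c_i|(2m)^{-i}\le(61T^6)^{J+1}.$$
The polynomial $s\,p_T(s^2/(4m))$ is bounded by $2\sqrt{mE}$ on $[-1,1]$. Its terms with $i>K$ contribute at most
$$2^{-K}(61T^6)^{J+1}\le\frac1{3T}\le\sqrt{mE}.$$
Removing them leaves a polynomial of degree at most $N$ that is bounded by $3\sqrt{mE}$. Markov's inequality for the coefficients of $s$ and $s^3$ gives
$$m\ge\frac1{9N^2E}\qquad\text{and}\qquad m^3\ge\frac{\tau^2}{4N^6E}.$$
This contradicts the definition of $m$, so $e_{J+1}$ exists.

Let $\bar e_j$ be the largest cut not exceeding $e_j$. Every $t\in[\bar e_j,e_j)$ has $\nu_t<1$. Hence
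$$M(\bar e_j,\bar e_{j+1})\ge m-T\ge m/2,\qquad0\le j\le J.\tag{A.3}$$
In particular, $\bar e_1\ge1$.

*Step 2: there are few intervals of weight $\kappa$.* Bernstein's inequality, applied to $s\,p_T(s^2)$, gives
$$p_T(-1/\kappa)\le\sqrt{\kappa E}\,e^{3T/\sqrt\kappa}\le e^{4T/\sqrt\kappa}.$$
Here we used $\sqrt{\kappa E}\le T$ and $T/\sqrt\kappa\ge N^2\ge\log T$. By (A.2) with $\rho=1/\kappa$, every interval $[a,b)$ with $M(a,b)\ge\kappa$ at least doubles $q$. Thus at most $6T/\sqrt\kappa$ such intervals can be pairwise disjoint.

*Step 3: choosing the windows.* Fix $1\le j\le J$. We partition $[\bar e_j,\bar e_{j+1})$ into windows, starting from $a=\bar e_j$. Let $b$ be the first cut after $a$ such that $M(a,b)\ge\kappa$ or $b=\bar e_{j+1}$. Let $b'\ge a$ be the cut preceding $b$. Form the windows $[a,b')$, if nonempty, and $[b',b)$. Then continue from $b$.

The first window costs at most $2\kappa$. The second has no interior cut, so it costs at most $\kappa+b-b'$. By Step 2 there are at most $7T/\sqrt\kappa$ rounds, so the total cost is at most
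$$21T\sqrt\kappa+T\le22T\sqrt\kappa=m/16 .$$
The weights $H_I(\bar e_{j+1})$ of these windows sum to $M(\bar e_j,\bar e_{j+1})\ge m/2$, by (A.3). Hence one of them, which we call $I_j$, has $H_{I_j}(\bar e_{j+1})\ge8\chi(I_j)$. Since $\bar e_{j+1}\le a_{j+1}$, the lemma follows. ∎

### B. Proof of Theorem 1

**Lemma 8.** *Under the hypothesis of Lemma 7, there is a problem with convex, $1$-smooth, $\frac12$-Lipschitz losses that share a minimizer of norm at most $1$, on which $\min\{\epsilon_g,\epsilon_{\rm ex}\}\ge10^{-4}\kappa^2/\tau^2$.*

**Proof.** Write $H_j=H_{I_j}$, $\chi_j=\chi(I_j)$ and $H_0(t)=M(0,t)$. Lemma 7 implies $\tau\ge8\kappa\ge8$. Examples are uniform on $\{1,\dots,Z\}$, where $Z=\lceil10^4n^2\tau^3\rceil$. Set
$$\zeta=\frac1{4\tau},\qquad\delta_j=2^{j-J}\frac{\kappa\zeta}{50},\qquad\gamma_j=\frac{\delta_j}{\chi_j}\ \ (1\le j\le J),\qquad\gamma_0=4n\delta_1,\qquad\rho=\sqrt n\,\gamma_0 .$$
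From $\chi_j\ge\kappa$ and $2^J\ge(10n\tau)^3$, we get
$$\sum_{j=1}^J\gamma_j\le\frac\zeta{25},\qquad\gamma_0\le\frac{\zeta}{50\sqrt{nZ}}.\tag{B.1}$$

*Step 1: coordinates.* The parameter $w$ has the following coordinates:

- one coordinate $\theta$, which serves as a clock;
- a coordinate $y_z$ for each example $z$;
- a coordinate $x_{j,A}$ for each $1\le j\le J$ and each $n$-element set $A$ of examples.

Define
$$x_{0,A}=\frac1{\sqrt n}\sum_{z\in A}y_z,\qquad\phi_j(w)=\max_A\,(x_{j-1,A}-x_{j,A}).$$
Each $\phi_j$ is convex, $\sqrt2$-Lipschitz and independent of $\theta$.

*Step 2: the intended trajectory.* Suppose that the examples in $S$ are distinct, and view $S$ as a set. The gradients $e=\nabla\theta$ and $v_j=\nabla x_{j,S}$, for $0\le j\le J$, are orthonormal. For $t<T$, put
$$h_t=-\zeta e+\sum_{j=1}^J\gamma_jh_{t,j},\qquad h_{t,j}=\begin{cases}-e,&t<a_j,\\ v_{j-1}-v_j,&t\in I_j,\\ e,&t\ge b_j.\end{cases}$$
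Define $w_t$ by MM with the prescribed gradients $g_t=h_t-\gamma_0v_0$, and let $\hat w_t=w_t-2h_t$. We will construct losses for which $\nabla R_S(w_t)=g_t$. With the convention $\gamma_{J+1}H_{J+1}=0$,
$$x_{j,S}(w_t)=\gamma_jH_j(t)-\gamma_{j+1}H_{j+1}(t),\qquad0\le j\le J.\tag{B.2}$$

We claim that for $t\in I_j$, the maximum defining $\phi_j(\hat w_t)$ is attained at $A=S$. Since $H_j(t)+2\le2\chi_j$, at $\hat w_t$ we have
$$x_{j,S}\le2\delta_j,\qquad x_{j-1,S}\ge\gamma_{j-1}H_{j-1}(t)-2\delta_j .$$
If $j\ge2$, Lemma 7 gives $\gamma_{j-1}H_{j-1}(t)\ge8\delta_{j-1}=4\delta_j$. So the term for $S$ is nonnegative, while all other terms vanish.

If $j=1$, then $H_0(t)\ge1$ because $a_1$ is a positive cut. Hence $x_{0,S}\ge2n\delta_1$. The term for any $A\ne S$ is at most
$$(1-1/n)\,x_{0,S}\le x_{0,S}-2\delta_1\le x_{0,S}-x_{1,S}.$$
This proves the claim.

Next, (B.1) shows that both $g_t$ and $h_t$ lie within $0.08\zeta$ of $-\zeta e$. Moreover, $h_{t+1}\ne h_t$ only if $t+1$ is a cut, in which case $\nu_t\ge1$. Therefore
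$$\|\hat w_{t+1}-\hat w_t-\nu_t\zeta e\|\le0.4\,\nu_t\zeta .$$
From $\hat w_t$ to $\hat w_{t+1}$, the clock thus increases by at least $0.6\nu_t\zeta$, while $\phi_j$ changes by at most $0.4\sqrt2\,\nu_t\zeta$. Consequently,
$$(\theta+\phi_j)(\hat w_t)\ \text{ and }\ (\theta-\phi_j)(\hat w_t)\ \text{ are nondecreasing in }t.\tag{B.3}$$

*Step 3: the losses.* Let $\theta_j^-=(\theta+\phi_j)(\hat w_{a_j})$ and $\theta_j^+=(\theta-\phi_j)(\hat w_{b_j-1})$. By symmetry, these numbers do not depend on $S$. Define the convex function
$$\Psi(w)=-\zeta\theta+\sum_{j=1}^J\gamma_j\max\big\{\theta_j^--\theta,\ \phi_j(w),\ \theta-\theta_j^+\big\}.$$
By (B.3), the $j$-th maximum at $\hat w_t$ is attained by its first entry for $t<a_j$, by its second for $t\in I_j$, and by its third for $t\ge b_j$. With the claim of Step 2, this gives $h_t\in\partial\Psi(\hat w_t)$.

Let $w^*$ have $\theta=0.9$, all $y_z=\rho(\tau+2)$, and all other coordinates zero. By (B.1), $\|w^*\|\le1$ and $\|\hat w_t\|\le1.08\zeta(\tau+2)\le0.34$. The sum in $\Psi$ is $0.06\zeta$-Lipschitz, so
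$$\Psi(w^*)-\Psi(\hat w_t)\le-0.56\zeta+0.06\zeta\cdot1.34<0 .$$
Hence $h_t$ is also a subgradient of $\max\{\Psi,\Psi(w^*)\}$ at $\hat w_t$. Consider the Moreau envelope
$$f(w)=\min_v\Big\{\max\{\Psi(v),\Psi(w^*)\}+\frac14\|v-w\|^2\Big\}.$$
It is convex, $\frac12$-smooth, $1.06\zeta$-Lipschitz and minimized at $w^*$. Since $w_t=\hat w_t+2h_t$, we have $\nabla f(w_t)=h_t$.

Let $\psi$ have derivative $-\rho$ on $(-\infty,\rho\tau]$, derivative $0$ on $[\rho(\tau+2),\infty)$, and an affine derivative in between. Let $\mathrm{hub}(s)=s^2/4$ on $[0,\frac12]$, continued with slope $\frac14$. The loss is
$$\ell(w;z)=f(w)+\psi(y_z)+\mathrm{hub}\big(\|(x_{J,A})_{A\not\ni z}\|\big).$$
The last two terms are $\frac12$-smooth and act on disjoint coordinates. So $\ell(\cdot;z)$ is convex, $1$-smooth and $\frac12$-Lipschitz, and $w^*$ minimizes each of its three terms.

For $z\in S$, the third term and its gradient vanish at $w_t$. By (B.2), $0\le y_z\le\rho\tau$ at $w_t$. Hence $\nabla R_S(w_t)=h_t-\gamma_0v_0=g_t$. By induction, the method follows the intended trajectory.

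*Step 4: the risks.* By (B.2) and Lemma 7,
$$\frac{\kappa}{25\tau}=8\delta_J\le x_{J,S}(w_T)\le\gamma_J\tau\le\frac1{200}.$$
At $w_T$, the third term of the loss is therefore at least $\kappa^2/(2500\tau^2)$ for every $z\notin S$, and it is zero for $z\in S$. The term $\psi(y_z)$ is no smaller for $z\notin S$ than for $z\in S$. Thus both $R(w_T)-R_S(w_T)$ and $R(w_T)-R(w^*)$ are at least
$$\Big(1-\frac nZ\Big)\frac{\kappa^2}{2500\,\tau^2}.$$

The sample contains a repetition with probability at most $10^{-4}/(2\tau^3)$. On that event the excess risk is still nonnegative. Also $R(w_T)-R_S(w_T)\ge-\|w_T\|\ge-\tau/2$, because $R-R_S$ is $1$-Lipschitz and vanishes at $0$. Taking expectations and using $\kappa\ge1$ proves the lemma. ∎

**Proof of Theorem 1.** Since $N=O(\Lambda)$, the hypothesis of Lemma 7 holds when $c$ is small enough. The definition of $m$ gives
$$m^4=m\cdot m^3\ge\frac{\tau^2}{10^4N^8E^2}.$$
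Lemma 8 now yields
$$\min\{\epsilon_g,\epsilon_{\rm ex}\}\ge\frac{10^{-4}\,m^4}{(352T)^4\,\tau^2}\ge\frac{10^{-8}}{352^4\,N^8\,T^4\,E^2},$$
which is the claimed bound. ∎

### C. Proof of Lemma 2

Let $\tilde u_t$ be the unique solution of $\tilde u+(\eta_t-\alpha)\nabla F(\tilde u)=u_t$. By (3.1),
$$u_{t+1}=\tilde u_t-\alpha\nabla F(\tilde u_t).$$
Let $u_t'$ and $\tilde u_t'$ be the corresponding points for another convex $\beta$-smooth function $F'$, and put $e_t=\nabla F(\tilde u_t')-\nabla F'(\tilde u_t')$. The same representation shows that the proximal map of $\eta_tG$ sends $u_t'+(\eta_t-\alpha)e_t$ to $u_{t+1}'-\alpha e_t$. Proximal maps are nonexpansive, so
$$\|u_{t+1}-u_{t+1}'\|\le\|u_t-u_t'\|+\eta_t\|e_t\|.\tag{C.1}$$
For neighboring datasets, $\|e_t\|\le\sigma/n$. This proves the first assertion.

(a) Take $F'=R$. The points $\tilde u_t'$ are deterministic, so $\mathbb E\|e_t\|^2\le\sigma^2/(2n)$. The proximal maps for $R$ fix $w^*$, so $\|u_t'\|\le2B$. Now apply (C.1) and Minkowski's inequality.

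(b) We use a replace-one argument, as in Bousquet and Elisseeff (2002) and, for gradients, Lei (2023). Replace $z_1$ by an independent copy to obtain $S'$ and $u_T'$. Let $f=R-\ell(\cdot;z_1)$ and $s=\sigma\tau/n$. By symmetry,
$$\mathbb E(R-R_S)(u_T)=\mathbb Ef(u_T),\qquad \mathbb E\|\nabla(R-R_S)(u_T)\|^2=\mathbb E\langle\nabla(R-R_S)(u_T),\nabla f(u_T)\rangle .$$
Both right-hand sides vanish when $(S,u_T)$ is replaced by $(S',u_T')$ and $f$ is kept fixed. The gradients of $f$ and $R-R_S$ are bounded by $\sigma$ and are $2\beta$-Lipschitz. Also $\|\nabla R_S-\nabla R_{S'}\|\le\sigma/n$.

The replacement therefore changes the first quantity by at most $\sigma s$. It changes the second by at most $\sigma(4\beta s+\sigma/n)\le5\beta\sigma s$, since $\beta\tau\ge1$.

(c) For every $v$,
$$2\eta_t\big(G(u_{t+1})-G(v)\big)\le\|u_t-v\|^2-\|u_{t+1}-v\|^2 ,$$
and $G(u_t)$ is nonincreasing. Hence $R_S(u_T)\le G(u_T)\le G(v)+\|v\|^2/(2\tau)$. Take $v=w^*-\alpha\nabla R_S(w^*)$. Using (3.1), $\mathbb E\nabla R_S(w^*)=0$ and $\tau\ge\alpha$, we obtain (c). ∎

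## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- K. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. Math. Programming, 1983.
- G. Lan. An optimal method for stochastic composite optimization. Math. Programming, 2012.
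- Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. COLT, 2023.
- Y. Lei, Z. Wang, X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
- Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR, 1983.
- R. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math., 2000.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.
- A. Ramezani-Kebrya, K. Antonakopoulos, V. Cevher, A. Khisti, B. Liang. On the generalization of stochastic gradient descent with momentum. JMLR, 2024.
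- T. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
- J. Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. SIAM J. Numer. Anal., 1996.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. Preprint, 2024.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
- W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. JMLR, 2016.
- S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
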